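# ON THE RECOVERY OF THE SECOND-ORDER TERM BY RANDOMLY PERTURBED STRUCTURE-EXPLOITING QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-exploiting quasi-Newton methods correct the Levenberg–Marquardt method by a secant approximation $A_k$ of the second-order term $Z_*$ of a least-squares functional. Their convergence theory shows that $A_k-Z_*$ becomes small along the current step. We prove a convergence rate in operator norm, in Hilbert space, for the regularized structured PSB, DFP and BFGS methods. We assume Lipschitz second derivatives, a coercive Hessian at the minimizer, and a small random relative residual in each linear solve.

Suppose that the initial data are sufficiently accurate and that the singular values of $A_0-Z_*$, the regularization parameters and the residual levels are $O(k^{-a})$. Then, with high probability, $\|A_k-Z_*\|=O(k^{-a})$ up to logarithmic factors. No sequence of rank-two updates has a better exponent on this class. The dimension and the reciprocal residual level enter only through the logarithms. In infinite dimensions, the residuals are drawn from finite dimensional subspaces that approximate $A_0-Z_*$ to the same order. The main tool is an a posteriori bound for the full operator error in terms of logarithmically many consecutive secant residuals. Examples show that recovery can fail for every starting point without perturbations, and that a non-vanishing regularization parameter can prevent it.

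*2020 Mathematics Subject Classification.* 90C53, 49M15, 65J20, 65F55.

*Key words and phrases.* Structured secant updates, Hessian recovery, low-rank approximation, smoothed analysis, inverse problems.

## 1. Introduction

A parameter identification problem asks for a parameter that explains the data, and also for information on how well the data determine it. For an equation $F(x)=y^\delta$ between Hilbert spaces, the parameter is usually computed as a minimizer $x^*$ of

$$J(x)=\tfrac12\|F(x)-y^\delta\|^2,\tag{1.1}$$

where a Tikhonov penalty may be included as a component of $F$. The sensitivity information is contained in the Hessian

$$J''(x^*)=F'(x^*)^*F'(x^*)+Z_*,\qquad Z_*=(F''(x^*)(\cdot))^*(F(x^*)-y^\delta).\tag{1.2}$$

The Levenberg–Marquardt method discards $Z_*$. Kuess and Walther [14] approximate it by operators $A_k$ generated with the Powell-symmetric-Broyden (PSB) update, and compute steps from

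$$\big(F'(x_k)^*F'(x_k)+A_k+\alpha_kI\big)s_k=-J'(x_k).\tag{1.3}$$

They give two reasons for doing so. The iteration should converge faster, and $A_k$ should capture the cross-sensitivities between the components of the unknown. They support the first reason by a super-linear convergence theorem for Hilbert–Schmidt initial errors.

The second reason does not follow from such a theorem. Super-linear convergence only says that $\|(A_k-Z_*)s_k\|/\|s_k\|\to0$, which concerns one direction per iteration. We ask whether the method learns the whole operator, and whether it does so at a speed that survives refinement of the discretization. There is a natural benchmark. Since $A_k-A_0$ has rank at most $2k$,

$$\|A_k-Z_*\|\ge\sigma_{2k+1}(A_0-Z_*),\tag{1.4}$$

where $\sigma_i$ denotes the $i$-th singular value.

**Related Work.** The structured secant equation used here appears in Dennis, Gay and Welsch [4], and the structured BFGS method is analyzed in [5]. Local theory rests on bounded deterioration [2] and on the criterion of Dennis and Moré [6], which does not require convergence of the matrices to the true derivative. In Hilbert space, Griewank [10] related the speed of Broyden-like methods to the singular values of the initial error. His rates concern the iterates.

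Ge and Powell [8] proved that DFP and BFGS matrices converge in finite dimensions, and Stoer [18] extended this to a larger class. The limit need not be the Hessian. Convergence to the Hessian is known under uniform linear independence or related conditions on the steps, see Powell [15], Conn, Gould and Toint [3], and Welzel and Hauser [19], and also [1]. Uniform linear independence requires a bounded number of consecutive steps to span the space, so it has no counterpart in infinite dimensions.

Randomized and greedy quasi-Newton methods [9, 16] use additional Hessian-vector products in directions other than the step. Their guaranteed contraction factors are of the form $1-O(1/n)$ in dimension $n$. Rates governed by the singular values are attained by dedicated low-rank algorithms [11], which are widely used in inverse problems [7]. These algorithms also choose their own directions.

Our perturbation model follows the idea of smoothed analysis [17]. We compare two runs that differ in one perturbation, a device taken from the analysis of saddle points by Jin et al. [13]. The underlying mechanism resembles the noisy power method [12]. Here, however, the iterated operator is changed by every iterate, and these changes can be much larger than the noise.

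**Contribution.** We show that the benchmark (1.4) is nearly attained if (1.3) is solved with a small random relative residual. The update formula is unchanged, and no further evaluation of $F$ or its derivatives is needed. Throughout, the second derivatives are Lipschitz, $J''(x^*)$ is coercive, and arithmetic is exact. The results cover the PSB, DFP and BFGS updates, with or without structure.

In $\mathbb R^n$, the main result (Theorem 4.2) reads as follows. Let the initial data be close to $(x^*,Z_*)$, let $\sigma_k(A_0-Z_*)$ and the small parameters $\alpha_k$ be $O(k^{-a})$, and let the relative residual be uniformly distributed in a ball of radius $\omega(k+1)^{-a}$. Here $\omega>0$ may be arbitrarily small. With probability at least $1-p$,

$$\|A_k-Z_*\|\le K\,(k+1)^{-a}\,\log^{a+1}\frac{n(k+2)}{p\,\omega}\qquad\text{for all }k,\tag{1.5}$$

where $K$ does not depend on $n$, $p$ or $\omega$. Neither a spectral gap nor any independence of the steps is assumed. The theorem also holds in infinite dimensions, with perturbations drawn from suitable finite dimensional subspaces. We know of no earlier rate of this kind for an update that uses only the steps of the iteration.

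The proof rests on an a posteriori estimate (Theorem 3.3). With high probability, the sum of logarithmically many consecutive Dennis–Moré quotients controls $\|A_k-Z_*\|$, up to explicit remainder terms. For arbitrary initial data, the rate holds asymptotically on almost every run that converges super-linearly with bounded system operators and inverses (Theorem 4.3). On such runs, a Hilbert–Schmidt initial error tends to zero in the Hilbert–Schmidt norm, provided the parameters decay suitably.

**Structure of the paper.** Section 2 introduces the methods and proves deterministic estimates. Section 3 establishes the a posteriori estimate, and Section 4 derives the recovery rates. Section 5 contains an application and two counterexamples. Section 6 summarizes the results and their limits.

## 2. Secant updates in Hilbert spaces

Let $X$ be a real separable Hilbert space, and write $(u\otimes v)w=\langle v,w\rangle u$. For a bounded operator $E$, let

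$$\sigma_i(E)=\inf\{\|E-R\|:\operatorname{rank}R<i\}.$$

We consider a functional $J$ together with maps $C(x)$ and $Z(x,x')$ whose values are bounded self-adjoint operators.

**Assumptions 2.1.** There is a ball $U$ with center $x^*$ such that the following hold.

**A1** The functional $J$ is twice differentiable on $U$, $J'(x^*)=0$, and $H:=J''(x^*)\succeq mI$ for some $m>0$.

**A2** The maps $J''$, $C$ and $Z$ are Lipschitz in operator norm on $U$ and $U\times U$, respectively. Moreover, $C(x^*)+Z_*=H$, where $Z_*:=Z(x^*,x^*)$.

For (1.1) we take

$$C(x)=F'(x)^*F'(x),\qquad Z(x,x')=\int_0^1\big(F''(x+t(x'-x))(\cdot)\big)^*(F(x')-y^\delta)\,\mathrm dt .$$

Then A2 holds if $F''$ is Lipschitz on $U$. The unstructured methods correspond to $C=0$, with $Z(x,x')$ the mean of $J''$ over the segment from $x$ to $x'$.

**Remark 2.2.** The local theorems of [14] require $\|B_0^{-1}\|\,\|B_0-H\|<1/2$, where $B_0$ is the operator in (1.3) for $k=0$. This makes $H$ boundedly invertible, and hence coercive at a minimizer. Thus A1 is implicit there. In infinite dimensions it excludes a compact Hessian, so for an ill-posed problem $J$ should be read as a Tikhonov functional with a fixed parameter.

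Let $A_0$ be self-adjoint, and let $\alpha_k,\omega_k\ge0$ and $\|\xi_k\|\le1$. With $g_k=J'(x_k)$, the iteration is

$$B_k=C(x_k)+A_k+\alpha_kI,\qquad B_ks_k=-g_k+\omega_k\|g_k\|\xi_k,\qquad x_{k+1}=x_k+s_k .\tag{2.1}$$

Put

$$y_k=Z(x_k,x_{k+1})s_k,\qquad z_k=y_k-A_ks_k,\qquad \hat y_k=C(x_{k+1})s_k+y_k .$$

For (1.1), this gives $y_k=(F'(x_{k+1})-F'(x_k))^*(F(x_{k+1})-y^\delta)$. The update is

$$A_{k+1}=A_k+\Gamma(z_k,\hat y_k,s_k),\qquad \Gamma(z,\hat y,s)=\frac{z\otimes v+v\otimes z}{\langle v,s\rangle}-\frac{\langle z,s\rangle\,v\otimes v}{\langle v,s\rangle^2},\tag{2.2}$$

where

$$v=s\ \ \text{(PSB)},\qquad v=\hat y\ \ \text{(DFP)},\qquad v=\hat y+\Big(\frac{\langle\hat y,s\rangle}{\langle\hat y-z,s\rangle}\Big)^{1/2}(\hat y-z)\ \ \text{(BFGS)}.$$

The PSB choice with $\omega_k=0$ is the method of [14]. A run stops if $g_k=0$ or if one of these operations is undefined.

We use the notation

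$$e_k=x_k-x^*,\qquad E_k=A_k-Z_*,\qquad u_k=s_k/\|s_k\|,$$

$$b_k=\|e_k\|+\alpha_k+\omega_k,\qquad t_k=\|E_ku_k\|+b_k .$$

We call $t_k$ the *defect* of step $k$, and set $t_k=\infty$ if the run does not produce a nonzero step $s_k$.

**Definition 2.3.** Let $M\ge1$. The operator $A_k$ is *$M$-bounded* if $\|E_k\|\le M$ and $H+E_k$ is invertible with $\|(H+E_k)^{-1}\|\le M$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ below depend only on $M$, $m$, $\|H\|$, the radius of $U$ and the Lipschitz constants in A2.

To treat the three updates together, let $T=I$ for PSB and $T=H^{1/2}$ otherwise. Define

$$G_k=R_kE_kT^{-1},\qquad R_k=\begin{cases}T^{-1}&\text{for PSB and DFP},\\ T(H+E_k)^{-1}&\text{for BFGS}.\end{cases}$$

For BFGS this equals $I-T(H+E_k)^{-1}T$, so $G_k$ is self-adjoint in all three cases. Put $\hat u_k=Ts_k/\|Ts_k\|$ and $P_k=I-\hat u_k\otimes\hat u_k$. If $A_k$ is $M$-bounded, then

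$$\sigma_i(G_k)\asymp\sigma_i(E_k),\qquad \|G_k\hat u_k\|\asymp\|E_ku_k\|.\tag{2.3}$$

**Lemma 2.4** (One step)**.** *For every $M\ge1$ there is $t_M^*\in(0,1/2]$ such that the following hold whenever $A_k$ is $M$-bounded and $t_k\le t_M^*$.*

*(a) We have $\|B_k^{-1}\|\lesssim1$, $\|s_k\|\asymp\|g_k\|\asymp\|e_k\|$, and*

$$g_k=-Hs_k+O(t_k\|s_k\|),\qquad g_{k+1}=-E_ks_k+O(b_k\|s_k\|).\tag{2.4}$$

*Moreover, $\|e_{k+1}\|\lesssim t_k\|e_k\|$ and $\|e_{k+1}\|\le\|e_k\|/2$.*

*(b) The update is defined, $\|A_{k+1}-A_k\|\lesssim t_k$, and $A_{k+1}$ is $2M$-bounded. Furthermore,*

$$t_k\asymp\frac{\|y_k-A_ks_k\|}{\|s_k\|}+\|g_k\|+\alpha_k+\omega_k.\tag{2.5}$$

*(c) We have $G_{k+1}=P_kG_kP_k+W_k$, where $W_k$ is self-adjoint, $\operatorname{rank}W_k\le4$ and $\|W_k\|\lesssim\|e_k\|$.*

*(d) If step $k+1$ satisfies the same hypotheses, then $t_k\lesssim|\langle G_k\hat u_k,\hat u_{k+1}\rangle|+b_k$.*

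We call a step that satisfies the hypotheses of this lemma *$M$-regular*.

*Proof.* (a) Since $B_k=H+E_k+O(b_k)$, the inverse is bounded for small $t_M^*$. Equation (2.1) and $\omega_k\le1/2$ give $\|s_k\|\asymp\|g_k\|$, and A1 gives $\|J'(x)\|\asymp\|x-x^*\|$ near $x^*$. Next,

$$g_k=-(H+E_k)s_k+O(b_k\|s_k\|),\qquad g_{k+1}=g_k+H_ks_k,$$

where

$$H_k:=\int_0^1J''(x_k+ts_k)\,\mathrm dt=H+O(\|e_k\|).$$

This proves (2.4). The bounds on $e_{k+1}$ follow from $\|e_{k+1}\|\asymp\|g_{k+1}\|$.

(b) The map $\Gamma$ is unchanged when its three arguments are multiplied by the same positive number. Consider triples with $\|u\|=1$, $\|z\|\le m/4$ and $\|\hat y-Hu\|\le m/4$. On this set, all denominators are bounded away from zero, and $v$ is bounded and Lipschitz. For fixed $v$, formula (2.2) is linear in $z$. Hence $\|\Gamma(z,\hat y,u)\|\lesssim\|z\|$ and

$$\|\Gamma(z,\hat y,u)-\Gamma(z',\hat y',u')\|\lesssim\|z-z'\|+\|z\|\big(\|\hat y-\hat y'\|+\|u-u'\|\big).\tag{2.6}$$

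The assertions now follow from the Neumann series and from

$$z_k/\|s_k\|=-E_ku_k+O(\|e_k\|),\qquad \hat y_k/\|s_k\|=Hu_k+O(\|e_k\|).\tag{2.7}$$

(c) Let $E^+=E_k+\Gamma(-E_ku_k,Hu_k,u_k)$. By (2.6) and (2.7), the operator $E_{k+1}-E^+$ has rank at most four and norm $O(\|e_k\|)$. The same is therefore true of $(H+E_{k+1})^{-1}-(H+E^+)^{-1}$.

Put $Q=T^{-1}P_kT$. For PSB and DFP, expanding (2.2) gives $E^+=Q^*E_kQ$, that is, $T^{-1}E^+T^{-1}=P_kG_kP_k$. For BFGS, $H+E^+$ is the ordinary BFGS update of $H+E_k$ with the pair $(u_k,Hu_k)$. Its inverse form is

$$(H+E^+)^{-1}=Q(H+E_k)^{-1}Q^*+\frac{u_k\otimes u_k}{\langle Hu_k,u_k\rangle}.$$

Thus $I-T(H+E^+)^{-1}T=P_kG_kP_k$. This proves (c).

(d) Apply the second identity in (2.4) to step $k$ and the first to step $k+1$. This gives

$$G_kTs_k=R_kHs_{k+1}+O\big(t_{k+1}\|s_{k+1}\|+b_k\|s_k\|\big).$$

For BFGS we have $R_k(H+E_k)=T^{-1}H$, and (b) gives $\|E_ku_{k+1}\|\lesssim t_k+t_{k+1}$. Hence, for all three updates,

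$$G_kTs_k=T^{-1}Hs_{k+1}+O\big(t_M^*\|s_{k+1}\|+b_k\|s_k\|\big).$$

Taking norms yields $t_k\lesssim\|s_{k+1}\|/\|s_k\|+b_k$. Taking the inner product with $Ts_{k+1}$ and using A1 yields, for small $t_M^*$,

$$\|s_{k+1}\|/\|s_k\|\lesssim|\langle G_k\hat u_k,\hat u_{k+1}\rangle|+b_k .$$

Together these prove (d). □

**Lemma 2.5** (Bounded deterioration of singular values)**.** *Let $l\le k$, let $A_l$ be $M$-bounded, and let the steps $l,\dots,k-1$ be $M$-regular. Then, for every integer $r\ge0$,*

$$\sigma_{5r+1}(E_k)\lesssim\sigma_{r+1}(E_l)+2^{-r}\|e_l\|.$$

*In particular, $\|E_k\|\lesssim\|E_l\|+\|e_l\|$.*

*Proof.* By Lemma 2.4(c),

$$G_k=QG_lQ^*+\sum_{j=l}^{k-1}Q_jW_jQ_j^*$$

with contractions $Q$ and $Q_j$. Approximate $G_l$ with rank $r$, and retain the terms of the sum with $j<l+r$. The resulting operator has rank at most $5r$. The omitted terms of the sum have total norm $O(2^{-r}\|e_l\|)$. Now use (2.3). □

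**Lemma 2.6** (Local regularity)**.** *Let $M=\max\{1,2/m\}$. There is $\rho>0$ such that*

$$0<\|e_0\|\le\rho,\qquad\|E_0\|\le\rho,\qquad\alpha_k,\omega_k\le\rho\quad\text{for all }k\tag{2.8}$$

*implies that every step is $M$-regular as long as $x_k\ne x^*$.*

*Proof.* Suppose that the steps before $k$ are $M$-regular. Then $\|e_k\|\le\rho$, and Lemma 2.5 gives $\|E_k\|\lesssim\rho$, with a constant independent of $k$. For small $\rho$, it follows that $A_k$ is $M$-bounded, $B_k$ is invertible and $t_k\le t_M^*$. □

The usual least-change argument bounds the sum of the squared defects. We need a bound on the sum of the defects themselves. Lemma 2.4(d) makes this possible.

**Lemma 2.7** (Sum of the defects)**.** *Let $E_l$ be compact and let all steps $j\ge l$ be $M$-regular. Then, for $k>l$ and $r\ge0$,*

$$\sum_{j=l}^{k-1}t_j\lesssim\sum_{i=1}^r\sigma_i(E_l)+(k-l)\,\sigma_{r+1}(E_l)+\sum_{j=l}^{k-1}b_j .$$

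*Proof.* Let $G_l'$ be the spectral truncation of $G_l$ to its $r$ eigenvalues of largest modulus. Set $D_l=|G_l'|$ and

$$G_{j+1}'=P_jG_j'P_j+W_j,\qquad D_{j+1}=P_jD_jP_j+|W_j| .$$

By induction, $-D_j\preceq G_j'\preceq D_j$ and $\|G_j-G_j'\|\le\sigma_{r+1}(G_l)$.

Put $\nu_j=\langle D_j\hat u_j,\hat u_j\rangle\ge0$. Then $\operatorname{tr}D_{j+1}=\operatorname{tr}D_j-\nu_j+\operatorname{tr}|W_j|$, and therefore

$$\sum_{j\ge l}\nu_j\le\sum_{i=1}^r\sigma_i(G_l)+O(\|e_l\|).\tag{2.9}$$

Polarization gives $2|\langle G_j'u,w\rangle|\le\langle D_ju,u\rangle+\langle D_jw,w\rangle$. Split $\hat u_{j+1}$ into its component along $\hat u_j$ and $P_j\hat u_{j+1}$. Since $P_jD_jP_j\preceq D_{j+1}$, we obtain

$$|\langle G_j'\hat u_j,\hat u_{j+1}\rangle|\le\nu_j+\tfrac12(\nu_j+\nu_{j+1}).$$

Lemma 2.4(d) now gives $t_j\lesssim\nu_j+\nu_{j+1}+\sigma_{r+1}(G_l)+b_j$. Sum over $j$, and use (2.9), (2.3) and $\|e_l\|\le b_l$. □

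## 3. An a posteriori estimate in operator norm

We now specify the perturbations.

**Assumptions 3.1.** The sequences $\alpha_k\ge0$ and $\omega_k\in(0,1/2]$ are given, and $\omega_k$ is nonincreasing. Let $\{0\}\ne X_0\subseteq X_1\subseteq\cdots$ be finite dimensional subspaces of $X$, and let $p\in(0,1)$. With $\Pi_V$ denoting the orthogonal projector onto $V$, put

$$n_k=\dim X_k+2k,\qquad\beta_k=\|(I-\Pi_{X_k})E_0\| .$$

Let $L_k$ be the least positive integer $L$ with

$$L^L\ge\frac{(k+1)(k+2)\sqrt{n_k}}{p\,\omega_k}.\tag{3.1}$$

Divide the indices $0,1,2,\dots$ into consecutive *blocks*, where a block that starts at $k$ has length $L_k$. Given the history at the start $k$ of a block, the perturbations $\xi_j$ of that block are independent and uniformly distributed in the unit ball of

$$V_k=X_k+\operatorname{ran}(A_k-A_0).$$

For a discretized problem one takes $X_k=X=\mathbb R^n$. Then $\beta_k=0$, the $\xi_k$ are simply independent and uniform in the unit ball, and the blocks occur only in the analysis. In general,

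$$\dim V_k\le n_k,\qquad\|(I-\Pi_{V_k})E_k\|=\|(I-\Pi_{V_k})E_0\|\le\beta_k.\tag{3.2}$$

The sequence $L_k$ is nondecreasing, and $L_k$ is at most $3$ plus the logarithm of the right-hand side of (3.1).

The next lemma is the central step. It shows that a run can keep its defects far below the operator error only if the first perturbation of the block lies in a very thin set.

**Lemma 3.2** (Instability of undetected errors)**.** *For every $M\ge1$ there is $\eta>0$ with the following property. Fix $x_k$ and an $M$-bounded $A_k$ with $\lambda:=\|E_k\|>0$. Let $V$ be a finite dimensional subspace with $\|(I-\Pi_V)E_k\|\le\eta\lambda$.*

*There is a unit vector $\zeta\in V$, depending only on $A_k$ and $V$, such that the following holds for every $L\ge1$. Consider two runs from $(x_k,A_k)$ whose perturbations at step $k$ differ by $\vartheta\zeta$, and whose parameters and later perturbations agree. If both runs satisfy*

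$$\sum_{j=k}^{k+L-1}t_j\le\eta\lambda,\tag{3.3}$$

*then $|\vartheta|\,\omega_k\le L^{-L}$.*

*Proof.* We may assume that $\varepsilon:=|\vartheta|\omega_k>0$. A tilde marks the second run, and $\Delta$ denotes the difference between the first run and the second. Put $\bar t_j=t_j+\tilde t_j$, so that $\sum\bar t_j\le2\eta\lambda$ over the indices in (3.3).

Apply Lemma 2.4(b) inductively with $2M$ in place of $M$. For small $\eta$, it shows that $\|A_j-A_k\|\lesssim\eta\lambda$, that $\|E_j\|\le2\lambda$, and that the steps $k,\dots,k+L-1$ are $2M$-regular. This holds for both runs. All implied constants below are independent of $L$, $\lambda$ and $\eta$.

*Step 1: Normalized gradients.* Let $|g|_*=\|H^{-1/2}g\|$. The operator

$$N_j=I-H(H+E_j)^{-1}=E_j(H+E_j)^{-1}$$

is self-adjoint for the inner product of $|\cdot|_*$. Define

$$\gamma_j=\frac{g_j}{|g_j|_*},\qquad w_j=\frac{s_j}{|g_j|_*}=B_j^{-1}\big(-\gamma_j+\omega_j\|\gamma_j\|\xi_j\big),\qquad h_j=\frac{g_{j+1}}{|g_j|_*}=\gamma_j+H_jw_j .$$

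Then $\gamma_{j+1}=h_j/|h_j|_*$ whenever $h_j\neq0$. Since $I-H_jB_j^{-1}=N_j+O(b_j)$, we have $h_j=N_j\gamma_j+O(b_j)$. Lemma 2.4 therefore gives

$$|h_j|_*+|N_j\gamma_j|_*\lesssim t_j,\qquad\|N_{j+1}-N_j\|\lesssim t_j,\qquad\|N_j\|\lesssim\lambda.\tag{3.4}$$

*Step 2: Differences between the runs.* Put

$$f_j=\Delta h_j,\qquad d_j=\|\Delta A_j\|+\|\Delta x_j\| .$$

Since $\|w_j\|\asymp1$ and $s_j=|g_j|_*w_j$,

$$\|\Delta u_j\|\lesssim\|\Delta w_j\|,\qquad\|\Delta x_{j+1}\|\lesssim d_j+\bar t_j\|\Delta w_j\| .$$

We have $z_j/\|s_j\|=(Z(x_j,x_{j+1})-A_j)u_j$, and the operator in parentheses has norm $O(\lambda)$. Thus (2.6) and A2 imply

$$d_{j+1}\lesssim d_j+\lambda\|\Delta w_j\|,\qquad f_j=\Delta\gamma_j+H_j\Delta w_j+O\big(d_j+\bar t_j\|\Delta w_j\|\big).\tag{3.5}$$

For $j>k$ the perturbations agree, so $\Delta w_j=-B_j^{-1}\Delta\gamma_j+O(d_j+\omega_j|\Delta\gamma_j|_*)$. Consequently, for $j>k$,

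$$d_{j+1}\lesssim d_j+\lambda|\Delta\gamma_j|_*,\qquad f_j=N_j\Delta\gamma_j+O\big(d_j+\bar t_j|\Delta\gamma_j|_*\big).\tag{3.6}$$

*Step 3: The first step.* In the operator norm induced by $|\cdot|_*$, we have $\|N_k^2\|_*=\|N_k\|_*^2\asymp\lambda^2$. Moreover, $(I-\Pi_V)N_k=O(\eta\lambda)$. The identity

$$N_k^2=N_k\Pi_VN_k+N_k(I-\Pi_V)N_k$$

therefore gives $\|N_k\Pi_V\|\gtrsim\lambda$ for small $\eta$. Choose a unit vector $\zeta\in V$ with $\|N_k\zeta\|\gtrsim\lambda$.

At step $k$ we have $d_k=0$, $\Delta\gamma_k=0$ and $\Delta w_k=\pm\varepsilon\|\gamma_k\|B_k^{-1}\zeta$. By (3.5),

$$f_k=\pm\varepsilon\|\gamma_k\|(I-N_k)\zeta+O(\bar t_k\varepsilon),\qquad d_{k+1}\lesssim\varepsilon .$$

The operator $I-N_k$ commutes with $N_k$ and has a bounded inverse. Hence there is $c_0>0$ such that, for small $\eta$,

$$|f_k|_*\asymp\varepsilon,\qquad|N_kf_k|_*\ge2c_0\lambda|f_k|_*,\qquad d_{k+1}\lesssim|f_k|_* .\tag{3.7}$$

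*Step 4: Propagation.* Put $\tau_j=\bar t_j+\bar t_{j+1}$, $\mu_k=2c_0\lambda$ and $\mu_{j+1}=\mu_j-K_1\tau_j$. We claim that, for $k\le j\le k+L-1$,

$$f_j\ne0,\qquad|N_jf_j|_*\ge\mu_j|f_j|_*,\qquad d_{j+1}\le K_0|f_j|_* .\tag{3.8}$$

The constants are chosen in the order $K_0\ge1$, $K_1$, $\eta$, and the implied constants do not depend on them. Since $\sum\tau_j\le4\eta\lambda$, we can ensure that $\mu_j\ge c_0\lambda$ throughout. For $j=k$, the claim is (3.7).

Assume (3.8) for some $j\le k+L-2$. Write

$$N=N_{j+1},\qquad\varphi=\Delta\gamma_{j+1},\qquad\bar\gamma=\tfrac12(\gamma_{j+1}+\tilde\gamma_{j+1}),$$

$$q=|h_j|_*,\qquad\tilde q=|\tilde h_j|_*,\qquad\bar q=\tfrac12(q+\tilde q).$$

Then

$$f_j=\bar q\,\varphi+(q-\tilde q)\,\bar\gamma .\tag{3.9}$$

The two summands are orthogonal for $|\cdot|_*$, because $\gamma_{j+1}$ and $\tilde\gamma_{j+1}$ are unit vectors. Thus

$$\bar q\,|\varphi|_*\le|f_j|_*,\qquad|q-\tilde q|\le|f_j|_*\le2\bar q\lesssim\bar t_j .$$

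In particular, $d_{j+1}\lesssim K_0\bar t_j$. Applying (3.4) to both runs gives $|N\bar\gamma|_*\lesssim\bar t_{j+1}+d_{j+1}\lesssim K_0\tau_j$.

Apply $N$ to (3.9) and use $\|N-N_j\|\lesssim\tau_j$. If $K_1$ is a sufficiently large multiple of $K_0$, we obtain

$$\bar q\,|N\varphi|_*\ge\mu'|f_j|_*,\qquad\mu':=\mu_j-\tfrac12K_1\tau_j\ge c_0\lambda .$$

Hence $\varphi\ne0$. Using first $\bar q|\varphi|_*\le|f_j|_*$, and then $\bar q\lesssim\bar t_j$ and $\|N\|\lesssim\lambda$, we find

$$|N\varphi|_*\ge\mu'|\varphi|_*,\qquad|f_j|_*\lesssim\bar t_j|\varphi|_* .\tag{3.10}$$

The second inequality and (3.8) give $d_{j+1}\lesssim K_0\bar t_j|\varphi|_*$. By (3.6),

$$f_{j+1}=N\varphi+\chi,\qquad|\chi|_*\lesssim K_0\tau_j|\varphi|_*\lesssim K_0\frac{\tau_j}{\lambda}|N\varphi|_* .$$

For small $\eta$ it follows that

$$|f_{j+1}|_*\ge\tfrac12|N\varphi|_*\gtrsim\lambda|\varphi|_*>0.\tag{3.11}$$

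Since $N$ is self-adjoint, $|N\varphi|_*^2\le|N^2\varphi|_*|\varphi|_*$. With (3.10) this gives $|N^2\varphi|_*\ge\mu'|N\varphi|_*$. This inequality takes the place of a spectral gap. It yields

$$|Nf_{j+1}|_*\ge\mu'|f_{j+1}|_*-O(\lambda|\chi|_*)\ge\big(\mu'-O(K_0\tau_j)\big)|f_{j+1}|_*\ge\mu_{j+1}|f_{j+1}|_*,$$

again because $K_1$ is a large multiple of $K_0$.

Finally, if $2\eta K_0\le1$, then (3.6) and (3.11) give

$$d_{j+2}\lesssim(K_0\bar t_j+\lambda)|\varphi|_*\lesssim\lambda|\varphi|_*\lesssim|f_{j+1}|_* .$$

The constant here is independent of $K_0$. Together with (3.7), it fixes $K_0$ and completes the induction.

*Step 5: Conclusion.* By (3.10) and (3.11), $|f_j|_*\lesssim(\bar t_j/\lambda)|f_{j+1}|_*$ for $k\le j\le k+L-2$. At the last index, (3.4) and $\lambda\le M$ give $|f_{k+L-1}|_*\lesssim\bar t_{k+L-1}/\lambda$. By (3.7) and the inequality of arithmetic and geometric means, there is a constant $K_2$ with

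$$\varepsilon\le\prod_{j=k}^{k+L-1}\frac{K_2\bar t_j}{\lambda}\le\Big(\frac{2K_2\eta}{L}\Big)^L .$$

Taking $\eta\le1/(2K_2)$ finishes the proof. □

**Theorem 3.3** (A posteriori estimate)**.** *Let Assumptions 2.1 and 3.1 hold, let $M\ge1$, and let $\eta$ be as in Lemma 3.2. With probability at least $1-p$,*

$$\|A_k-Z_*\|\le\frac1\eta\Big(\beta_k+\sum_{j=k}^{k+L_k-1}t_j\Big)\tag{3.12}$$

*at every block start $k$ at which $A_k$ is $M$-bounded. Almost surely, (3.12) fails at only finitely many such block starts.*

*Proof.* Condition on the history at a block start $k$ and on all perturbations of the block except $\xi_k$. Then $\xi_k$ is still uniform in the unit ball of $V_k$.

If (3.12) fails for some value of $\xi_k$, then $\beta_k<\eta\|E_k\|$. By (3.2), Lemma 3.2 applies with $V=V_k$. Every value of $\xi_k$ for which (3.12) fails produces a run that satisfies (3.3). The set of these values therefore meets each line parallel to $\zeta$ in a set of diameter at most $\omega_k^{-1}L_k^{-L_k}$.

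The ratio of the volumes of the unit balls in dimensions $n-1$ and $n$ is at most $\sqrt n$. By Fubini's theorem and (3.1), the probability of failure is at most

$$\sqrt{n_k}\,\omega_k^{-1}L_k^{-L_k}\le\frac{p}{(k+1)(k+2)} .$$

These bounds sum to at most $p$. The last assertion follows from the Borel–Cantelli lemma. □

**Remark 3.4.** At regular steps, (2.5) expresses the defects through quantities that the method computes anyway. In $\mathbb R^n$, where $\beta_k=0$, the estimate (3.12) is thus a computable error indicator, up to a constant that depends on the problem. Theorem 3.3 uses no decay of the singular values.

## 4. Recovery of the second-order term

Lemma 2.7 shows that the defects are small on average. Theorem 3.3 converts this into a statement about the whole operator.

**Proposition 4.1.** *Let $E_0$ be compact. Suppose that all steps $j\ge k_*$ are $M$-regular and that (3.12) holds at all block starts from $k_*$ on. Let $k\ge8L_k$ and $l:=\lfloor k/2\rfloor\ge k_*$. Then, for every integer $r\ge0$,*

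$$\|E_k\|\le K_*\Big[\frac{rL_k}{k}\|E_l\|+L_k\Big(\sigma_{r+1}(E_{k_*})+2^{-r}+\max_{l\le j<k}b_j\Big)+\beta_l\Big],\tag{4.1}$$

*where $K_*$ depends only on $M$ and the constants in Assumptions 2.1.*

*Proof.* The interval $[l,k)$ contains at least $(k/2-2L_k)/L_k\ge k/(4L_k)$ complete blocks. On one of them, starting at $k'$, the defects sum to at most $(4L_k/k)\sum_{j=l}^{k-1}t_j$. Lemma 2.5, the bound $\|e_{k'}\|\le t_{k'}$ and (3.12) give

$$\|E_k\|\lesssim\|E_{k'}\|+\|e_{k'}\|\lesssim\beta_l+\frac{L_k}{k}\sum_{j=l}^{k-1}t_j .$$

By Lemma 2.7 with $5r$ in place of $r$,

$$\sum_{j=l}^{k-1}t_j\lesssim r\|E_l\|+k\,\sigma_{5r+1}(E_l)+k\max_{l\le j<k}b_j .$$

Finally, Lemma 2.5 gives $\sigma_{5r+1}(E_l)\lesssim\sigma_{r+1}(E_{k_*})+2^{-r}$. □

**Theorem 4.2** (Nearly optimal recovery)**.** *Consider (2.1)–(2.2) with the PSB, DFP or BFGS update. Let Assumptions 2.1 and 3.1 and the local conditions (2.8) hold. Suppose that, for some $a,\Lambda>0$,*

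$$\sigma_{k+1}(A_0-Z_*)+\alpha_k+\omega_k+\beta_k\le\Lambda(k+1)^{-a}\qquad\text{for all }k\ge0.\tag{4.2}$$

*Then, with probability at least $1-p$, the following hold for all $k\ge0$:*

$$\sigma_{2k+1}(A_0-Z_*)\le\|A_k-Z_*\|\le K\,\frac{L_k^{a+1}}{(k+1)^{a}},\tag{4.3}$$

$$\|x_{k+1}-x^*\|\le K\,\frac{L_k^{a+1}}{(k+1)^{a}}\,\|x_k-x^*\| .\tag{4.4}$$

*The constant $K$ depends only on $a$, $\Lambda$ and the constants in Assumptions 2.1.*

*Proof.* Given the past, $x_{k+1}$ is an injective affine image of $\xi_k$, so $x_{k+1}=x^*$ has probability zero. By Lemma 2.6, almost surely the run is infinite and all its steps are $M$-regular. In particular, $\|e_k\|\le2^{-k}$. We work on the event of Theorem 3.3, where Proposition 4.1 applies with $k_*=0$.

Put $Q_k=(k+1)^aL_k^{-a-1}\|E_k\|$. If $k<8L_k$, then $Q_k\le8^aM$. Otherwise, choose

$$r=\lfloor ck/L_k\rfloor,\qquad c=2^{-a-1}/K_* .$$

Since $r+1\ge ck/L_k$, the estimates (4.1) and (4.2) give

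$$\|E_k\|\le2^{-a-1}\|E_l\|+K'L_k^{a+1}(k+1)^{-a}+K_*\beta_l,\qquad l=\lfloor k/2\rfloor .\tag{4.5}$$

We have $k+1\le2(l+1)$, $L_l\le L_k$ and $\beta_l\le\Lambda(l+1)^{-a}$. Hence $Q_k\le Q_l/2+K''$, where $K'$ and $K''$ depend only on the stated quantities. By induction, $Q_k\le\max\{8^aM,2K''\}$ for all $k$.

This is the upper bound in (4.3), and the lower bound is (1.4). Estimate (4.4) follows from Lemma 2.4(a), since $t_k\le\|E_k\|+b_k$. □

The lower bound holds for every method that changes $A_k$ by rank at most two per step, even one that knows $Z_*$. Suppose that $\sigma_k(E_0)$ is of exact order $k^{-a}$ and that $n_k$ and $1/\omega_k$ grow polynomially. Then (4.3) determines the error up to a power of $\log k$. Formula (1.5) is the special case $X_k=X=\mathbb R^n$.

We next drop the closeness of the initial data. Let $\mathcal R$ be the event that the run is infinite, that $x_k\to x^*$ Q-super-linearly, and that $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded for large $k$. The last two properties are the conclusions of Theorem 3.8 in [14].

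**Theorem 4.3** (Arbitrary initial data)**.** *Let Assumptions 2.1 and 3.1 hold, with $n_k$ and $1/\omega_k$ bounded by a polynomial in $k$.*

*(i) If (4.2) holds, then almost surely on $\mathcal R$,*

$$\|A_k-Z_*\|=O\big(k^{-a}\log^{a+1}k\big),$$

*with a constant that depends on the run.*

*(ii) If $A_0-Z_*$ is Hilbert–Schmidt, $\bigcup_kX_k$ is dense in $X$ and $\alpha_k+\omega_k=O(k^{-1/2})$, then $\|A_k-Z_*\|_{HS}\to0$ almost surely on $\mathcal R$.*

*Under (2.8), both statements hold without the restriction to $\mathcal R$.*

*Proof.* On $\mathcal R$ we have $H+E_k=B_k+O(b_k)$ and $b_k\to0$. Hence, for some integer $M$, the operators $A_k$ are eventually $M$-bounded. The derivation of the second identity in (2.4) uses only this fact and the smallness of $b_k$. Since $\|g_{k+1}\|=o(\|s_k\|)$, that identity gives $t_k\to0$. Thus all steps are eventually $M$-regular. Under (2.8), the same holds almost surely by Lemma 2.6.

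Apply the last assertion of Theorem 3.3 to every integer $M$. Almost surely on the runs under consideration, there is then an index $k_*$ for which Proposition 4.1 applies. Moreover, $L_k=O(\log k)$.

(i) The operator $E_{k_*}-E_0$ has finite rank, so $\sigma_i(E_{k_*})=O(i^{-a})$. Therefore (4.5) holds for all large $k$, with constants that depend on the run. As before, $Q_k$ is bounded.

(ii) Here $\sigma_i(E_{k_*})\le\|E_{k_*}\|_{HS}\,i^{-1/2}$, and $\beta_k\to0$ because $E_0$ is compact. The derivation of (4.5) did not use the decay of $\beta_k$. With $a=1/2$, it gives

$$\|E_k\|\le\tfrac12\|E_{\lfloor k/2\rfloor}\|+o(1).$$

Since $\|E_k\|$ is bounded, it tends to zero. By Lemma 2.5, the sequences $(\sigma_i(E_k))_i$ for $k\ge k_*$ are dominated by one square-summable sequence. Dominated convergence gives $\|E_k\|_{HS}\to0$. □

**Remark 4.4** (Globalization)**.** Theorem 4.3 also applies to Algorithm 1 of [14], with its right-hand side perturbed as in (2.1), on those runs in $\mathcal R$ that have finitely many unsuccessful steps. That algorithm multiplies $\alpha_k$ by a fixed $\theta<1$ after a successful step, and it leaves $(x_k,A_k)$ unchanged after an unsuccessful one.

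On a block without unsuccessful steps, it coincides with (2.1)–(2.2) for the parameters $\alpha_j=\theta^{j-k}\alpha_k$. These are determined at the block start $k$, so the probability bound in the proof of Theorem 3.3 remains valid for such blocks. After the last unsuccessful step, $\alpha_k$ decays geometrically, and the proof of Theorem 4.3 is unchanged.

## 5. Examples

We first check the decay assumption for a standard coefficient identification problem.

**Example 5.1.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex polyhedron, and let $f\in L^2(\Omega)$. For $c\in X=L^2(\Omega)$ near a nonnegative $c^*$, let $u(c)\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta u+cu=f$. Consider

$$J(c)=\tfrac12\|u(c)-u^\delta\|_{L^2}^2+\tfrac\kappa2\|c-\bar c\|_{L^2}^2,\qquad\kappa>0,$$

and assume that $c^*$ is a minimizer with a coercive Hessian. Put $S=(-\Delta+c^*)^{-1}$, $u=u(c^*)$ and $w=S(u-u^\delta)$. Differentiating twice gives

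$$Z_*h=u\,S(wh)+w\,S(uh).$$

Since $H^2(\Omega)$ is an algebra, $Z_*$ maps $L^2$ boundedly into $H^2$. Hence $\sigma_k(Z_*)=O(k^{-2/d})$.

Take $A_0=0$, and let $X_k$ be nested linear finite element spaces on quasi-uniform meshes with dimension of order $k+1$. Then $\beta_k=O(k^{-2/d})$ as well. If $\alpha_k+\omega_k=O(k^{-2/d})$ and $1/\omega_k$ grows polynomially, Theorem 4.3 gives

$$\|A_k-Z_*\|=O\big(k^{-2/d}\log^{1+2/d}k\big)$$

almost surely on $\mathcal R$.

The perturbations cannot be replaced by a random starting point.

**Proposition 5.2** (Failure without perturbations)**.** *Let $D$ be compact and self-adjoint with $0<\|D\|<1$, and suppose that $\|D\|$ is an eigenvalue of multiplicity at least two. Let*

$$F(x)=\big(x,\ 1+\tfrac12\langle Dx,x\rangle\big),\qquad y^\delta=0,\qquad A_0=0,\qquad\omega_k=0 .$$

*Then Assumptions 2.1 hold at $x^*=0$ with $Z_*=D$. For each of the three updates, every $x_0$ and all $\alpha_k\ge0$, every operator $A_k$ of the run satisfies $\|A_k-Z_*\|\ge\|A_0-Z_*\|$.*

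*Proof.* Here $H=I+D$ and $C(x)=I+Dx\otimes Dx$. Choose a unit eigenvector $w$ for the eigenvalue $\|D\|$ with $w\perp x_0$.

Suppose that $x_k\perp w$ and $A_kw=0$. Then $g_k\perp w$ and $B_kw=(1+\alpha_k)w$, so $s_k\perp w$. Consequently $y_k$, $z_k$ and $\hat y_k$ are orthogonal to $w$, which gives $x_{k+1}\perp w$ and $A_{k+1}w=0$. By induction, $\|(A_k-D)w\|=\|D\|$ for all $k$. □

The regularization parameter cannot be removed from the estimates either.

**Proposition 5.3** (Failure for a fixed regularization parameter)**.** *On $\mathbb R^2$, let $F(x)=\operatorname{diag}(1,10)\,x$ and $y^\delta=0$, so that $Z_*=0$. Use the PSB update with*

$$\alpha_k=\alpha\in(0,1/10],\qquad A_0=\operatorname{diag}(0,\alpha/10),\qquad\sum_k\omega_k\le10^{-4}\alpha,$$

*and let $x_0\ne0$ lie on the first coordinate axis. Then $\|A_k-Z_*\|\ge\alpha/20$ for all $k$ and all perturbations.*

*Proof.* We have $A_{k+1}=P_kA_kP_k$. Hence $0\preceq A_k\preceq(\alpha/10)I$ and $A_ku_{k-1}=0$, where $u_{-1}=(1,0)$. Let $\phi_k$ be the modulus of the second component of $u_k$. Then

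$$\|A_ku_k\|\le\tfrac{\alpha}{10}(\phi_k+\phi_{k-1}).\tag{5.1}$$

The residual $r_k=\omega_k\|g_k\|\xi_k$ satisfies $\|r_k\|\le101\,\omega_k\|s_k\|$, and

$$B_{k+1}s_{k+1}-r_{k+1}=-g_{k+1}=(A_k+\alpha I)s_k-r_k .$$

Suppose that $\phi_k\le1/2$. The first component of this identity gives $0.7\,\alpha\|s_k\|\le1.4\,\|s_{k+1}\|$. The second component and (5.1) then give

$$\phi_{k+1}\le\tfrac14(\phi_k+\phi_{k-1})+3(\omega_k+\omega_{k+1})/\alpha .$$

We have $\phi_{-1}=0$ and $\phi_0\le2\omega_0$. By induction, $\phi_k\le1/2$ for all $k$, and summation gives $\sum_k\phi_k\le2\cdot10^{-3}$. Therefore

$$\|A_k-A_0\|\le3\sum_j\|A_ju_j\|\le\alpha/20 ,$$

which proves the claim. □

## 6. Conclusion

Near a minimizer with a coercive Hessian, and with small random residuals in the linear solves, the structured PSB, DFP and BFGS methods recover the entire second-order term from their own steps. If the singular values of the initial error decay algebraically and the parameters decay at least as fast, the recovery rate has the best possible exponent. The dimension and the residual level affect only logarithmic factors. In this setting, the results justify the interpretation of $A_k$ as cross-sensitivity information proposed in [14], and (3.12) indicates how accurate that information is.

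The analysis does not cover a compact Hessian without a Tikhonov term, and its constants depend on the conditioning of $H$. We do not claim that the logarithmic factors are sharp, or that the method is nearly optimal for exponentially decaying singular values. In floating-point arithmetic, the fast convergence of the iterates also limits the number of informative secant pairs.
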